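# Pareto Fronts of Open Games for All Positionally Determined Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe introduced Pareto fronts of open parity games, proved that they are positionally determined, and left the mean-payoff and energy cases open. We define Pareto fronts for an arbitrary objective on finite edge-coloured graphs. We prove that they are positionally determined if and only if closed games with that objective are positionally determined for both players. Neither prefix independence nor regularity is assumed. For these objectives, the fronts, indexed by entrances and by residuals of the objective, form a fully abstract compositional semantics.

We apply this to mean-payoff string diagrams with shared components. For a diagram of size $s$ with at most $N$ exits per component, we compute the fronts up to a relative perturbation $\varepsilon$ of the weights in time $(s/\varepsilon)^{O(N)}$, using a recent polynomial-time algorithm for closed games. For closed diagrams with non-negative weights and fixed $N$, this gives a fully polynomial approximation scheme for the value. Computing the value exactly is PSPACE-hard for $N=2$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(N)$.

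## 1 Introduction

Parity, mean-payoff, energy and discounted games on finite graphs are all *positionally determined*: whichever player wins can do so without memory [3, 8, 9, 24]. This property concerns closed games. In compositional verification, a game is assembled from *open games*, which have entrances and exits and are wired together in a *string diagram* [21, 22]. One would like to summarise each component once and reuse the summary wherever the component occurs.

A component has no single best strategy, because the merit of reaching an exit depends on what is attached to it. Watanabe [20] therefore summarises an open parity game by its *Pareto front*, the set of undominated guarantees of Player ∃. His main theorem says that positional strategies suffice to obtain this front. Positional determinacy of closed games immediately gives a good positional strategy for each context. The theorem gives more: every strategy is dominated by one positional strategy, independently of the context.

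The conclusion of [20] expects a similar theorem for mean-payoff and energy games. It also asks for an efficient approximation algorithm for mean-payoff fronts, as a route to a compositional algorithm. The proof for parity uses a finite set of possible denotations and a dual for each priority. It also uses the fact that a good strategy still wins when it is restarted after each exit. These tools are not available for a general objective.

We show that positional determinacy of closed games is the only hypothesis needed. It forces finite paths to be totally preordered by the continuations that make them winning. If positional strategies did not suffice in an open game, finitely many plays would witness this. The total preorder lets us separate these witnesses by one continuation per exit, which produces a closed game that neither player wins positionally.

*Contributions:*

- We define Pareto fronts for every objective, recovering those of [20] for parity (§3).
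- We prove that, on finite graphs, the fronts are positionally determined exactly when closed games are so for both players (Thm. 9). This covers mean-payoff objectives and energy objectives with any given initial credit.
- For these objectives, we prove that the fronts of all residuals are compositional and fully abstract (Thm. 14).
- We approximate fronts of shared mean-payoff diagrams in polynomial time when the number of exits is bounded (Thm. 16). The same holds for values when weights are non-negative (Cor. 17). We also give lower bounds (Prop. 18).

### 1.1 Related Work

The closest work is [20], from which we take the notion of front and the loop and shortcut constructions. It builds on Pareto curves for open Markov decision processes [23]. Summaries with one priority per exit also occur in algorithms for bounded DAG-width [2] and for hierarchical parity games [1]. The latter work also checks summaries by routing exits back to the entrance. Piedeleu [18] axiomatises a finer semantics of open parity games. The compositional algorithm for mean-payoff games in [22] restricts to positional strategies by definition and enumerates them.

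Gimbert and Zielonka [12] characterise the preferences for which both players have optimal positional strategies in finite closed games. Our proof of the converse direction of Thm. 9 adapts their induction on edges. Deriving a total order from positionality by means of small games is also a known idea [4, 6, 12]. The order used here combines the comparison of residuals with the comparison of loops.

Diagrams with sharing are a form of hierarchical graph. Hierarchical parity games are PSPACE-complete [1, 13], and the number of exits is studied as a parameter in [10]. Marathe et al. [15] approximate other PSPACE-hard hierarchical problems. Approximating a Pareto front by queries on a geometric grid is due to Papadimitriou and Yannakakis [17]. Our additional task is to control the error under nested composition with feedback, where positive and negative weights can cancel.

Explicitly given closed mean-payoff games were recently shown to be solvable in polynomial time [16, 7]. We use this only for running times. It does not by itself solve shared diagrams efficiently, since they can denote exponentially large games.

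## 2 Formal Problem Statement

Fix a set $C$ of *colours* and an *objective* $W\subseteq C^\omega$. The *residual* of $W$ by $x\in C^*$ is $x^{-1}W=\{\alpha\mid x\alpha\in W\}$.

### 2.1 Open Games

**Definition 1 (open game).** An *open game* $\mathcal A$ is a finite directed multigraph with edges coloured by $C$. Its nodes are partitioned into nodes of Player ∃, nodes of Player ∀, and a set $O$ of *exits*, which have no outgoing edges. A set $I$ of non-exit nodes is designated as *entrances*. The game is *closed* if $O=\emptyset$.

A *dead end* is a non-exit node without outgoing edges. A *play* is a maximal path, and the *label* of a path is its sequence of colours. Player ∃ wins an infinite play if its label is in $W$, and Player ∀ wins it otherwise. A play ending in a dead end is lost by the owner of that node.

A *strategy* chooses an outgoing edge, when there is one, after each finite path ending in a node of its player. It is *positional* if the choice depends only on that node. Each player has finitely many positional strategies.

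**Definition 2 (positional determinacy).** The objective $W$ is *positionally determined* if, from each node of each closed game without dead ends, one of the players has a positional winning strategy.

**Lemma 3.** *If $W$ is positionally determined, then the property in Def. 2 also holds for closed games with dead ends. Moreover, every residual of $W$ is positionally determined.*

*Proof.* For each player, take the set of nodes from which that player can force the play into an opponent's dead end. The usual attractor strategy does this positionally. The nodes outside these two sets form a game without dead ends, which a player can leave only into the opponent's set. A positional winning strategy in this subgame therefore extends by the attractor strategy.

For $x^{-1}W$, prepend a fresh path labelled $x$ to the initial node. ∎

### 2.2 String Diagrams with Sharing

**Definition 4 (context).** A *context* $\mathcal K$ for games with entrances $I$ and exits $O$ consists of:

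- a game graph with its own nodes and exits, whose edges may also end in $I$;
- a map $\rho$ sending each $o\in O$ to a node of $\mathcal K$ or an element of $I$;
- entrances chosen among $I$ and the non-exit nodes of $\mathcal K$.

The game $\mathcal K[\mathcal A]$ is the union of $\mathcal K$ and $\mathcal A$ in which each edge into $o\in O$ is redirected to $\rho(o)$, and $O$ is deleted. The context is *closed* if it has no exits.

Contexts compose. We write $\mathcal K[\mathcal A_1,\dots,\mathcal A_r]$ for a context applied to a disjoint union. The bidirectional sequential composition, sum and trace of [20, 21, 22] are instances of this operation.

**Definition 5 (shared diagram).** A *shared diagram* is a list of definitions
$$\mathcal X_j=\mathcal K_j[\mathcal X_{j_1},\dots,\mathcal X_{j_r}]\qquad(j=1,\dots,h),$$
where $r\ge0$ depends on $j$, and the indices $j_1,\dots,j_r<j$ may repeat. It denotes the game $\mathcal X_h$. Its *width* is the least $N\geq1$ such that every $\mathcal X_j$ has at most $N$ exits. For integer colours, its *size* $s$ is the bit length of the list, with colours in binary and with the entrances and exits of every argument listed.

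> **Problem Statement.** For which objectives are Pareto fronts positionally determined? For mean payoff, can the fronts of a shared diagram be approximated efficiently without unfolding it?

## 3 Denotations, Tests, and Pareto Fronts

### 3.1 Denotations and Their Order

The *domain* of an open game is $D=\{\bot,\top\}\uplus(O\times C^+)$. The *denotation* of a play from an entrance is $\top$ if ∃ wins it, $\bot$ if ∀ wins it, and $(o,u)$ if it reaches the exit $o$ with label $u$.

We compare labels by what can happen after the exit. The play may stop, return to the entrance and repeat, or continue elsewhere forever.

**Definition 6 (test, domain order).** A *test* is a constant $\top$ or $\bot$, a word $y\in C^*$, or an ultimately periodic word $\alpha\in C^\omega$. A word $u\in C^+$

- always passes $\top$ and never passes $\bot$;
- passes $y$ if $(uy)^\omega\in W$;
- passes $\alpha$ if $u\alpha\in W$.

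Write $u\preceq v$ if $v$ passes every test that $u$ passes. Preorder $D$ by putting $\bot$ strictly below and $\top$ strictly above all other elements, with $(o,u)\preceq(o',v)$ iff $o=o'$ and $u\preceq v$.

An *upset* is an upward closed subset of $D$. We write ${\uparrow}T$ for the least upset containing $T$.

**Example 7.** The following objectives are positionally determined.

1. *Parity* [9], with $C=\{0,\dots,M\}$ and $M$ even. Infinite tests do not distinguish words. The word $u$ passes $y$ iff $\max(uy)$ is even. As $y$ varies, the sets of passing values of $\max u$ are exactly the non-empty upper sets of the chain
$$M-1\prec\dots\prec3\prec1\prec0\prec2\prec\dots\prec M$$
(cf. [19]). Thus $\preceq$ compares largest priorities in the sub-priority order used in [20].

2. *Mean payoff* [8], with $C=\mathbb Q$, where the lower limit of the averages must be non-negative. Infinite tests again distinguish nothing, and $u$ passes $y$ iff $\operatorname{sum}(uy)\ge0$. Thus $u\preceq v$ iff $\operatorname{sum}(u)\le\operatorname{sum}(v)$.

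3. *Energy with initial credit $c\in\mathbb N$* [3], with $C=\mathbb Z$, where all prefix sums must be at least $-c$. Here $\preceq$ compares remaining credits. The remaining credit after $u$ is $c+\operatorname{sum}(u)$, or $-\infty$ if $u$ has already violated the bound.

4. *Discounted sum at least $\lambda$* [24], with $C=\mathbb Q$, rational $\lambda$ and rational discount factor $\gamma\in(0,1)$. Here $\preceq$ compares the numbers $\gamma^{-|u|}\big(\sum_{k=0}^{|u|-1}\gamma^ku_k-\lambda\big)$.

### 3.2 Pareto Fronts of Open Games

Fix an entrance $i$. For an ∃-strategy $\sigma$, let $\mathrm{Out}(\sigma)$ be the set of denotations of the plays from $i$ that are consistent with $\sigma$. Let $\mathrm{Out}_{\rm p}(\sigma)$ be the finite subset obtained against positional ∀-strategies. A strategy of either player *forces* $T\subseteq D$ if all plays from $i$ consistent with it have their denotation in $T$.

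**Definition 8 (Pareto front).** The *guarantee* of $\sigma$ is ${\uparrow}\mathrm{Out}(\sigma)$. A smaller guarantee is better for ∃. The *Pareto front* is the set of inclusion-minimal guarantees:
$$\mathcal S_W(\mathcal A,i)=\min\{\,{\uparrow}\mathrm{Out}(\sigma)\mid\sigma\text{ an ∃-strategy}\,\}.$$

In [20], a guarantee is represented by its antichain of minimal elements. Antichains are compared in the upper preorder, which is reverse inclusion of their upward closures. By Example 7(1), Def. 8 therefore gives the fronts of [20] for parity. We use upsets because, for other objectives, a set of denotations need not have minimal elements.

## 4 Solving Open Games

### 4.1 Positional Determinacy of Pareto Fronts

**Theorem 9 (positional determinacy).** *For every objective $W\subseteq C^\omega$, the following are equivalent.*

*(a) $W$ is positionally determined.*

*(b) For every open game, entrance and upset $U$, either ∃ has a positional strategy forcing $U$, or ∀ has a positional strategy forcing $D\setminus U$.*

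*(c) For every open game $\mathcal A$ and entrance $i$,*
$$\mathcal S_W(\mathcal A,i)=\min\{\,{\uparrow}\mathrm{Out}_{\rm p}(\tau)\mid\tau\text{ a positional ∃-strategy}\,\}.$$

*Under these conditions the front is finite, and every guarantee contains a member of the front. Each member equals ${\uparrow}\mathrm{Out}(\tau)={\uparrow}\mathrm{Out}_{\rm p}(\tau)$ for some positional $\tau$.*

The main theorem of [20] is statement (c) for parity. By Example 7, it also holds for mean-payoff, energy and discounted objectives.

### 4.2 The Loop Construction and the Proof

A *query* $q$ assigns a test to each exit. It defines the upset
$$U_q=\{\top\}\cup\{(o,u)\mid u\text{ passes }q(o)\}.$$
The *loop construction* $\mathbb G(\mathcal A,i,q)$ is the closed game obtained by replacing each exit $o$ with:

- a dead end of ∀ if $q(o)=\top$, or of ∃ if $q(o)=\bot$;
- a fresh path to $i$ labelled $y$ if $q(o)=y\in C^*$, where $o$ is identified with $i$ if $y$ is empty;
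- a fresh lasso labelled $\alpha$ if $q(o)=\alpha\in C^\omega$.

It is played from $i$. The added nodes offer no choices, so its positional strategies are those of $\mathcal A$.

**Lemma 10 (loop construction).** *A positional ∃-strategy that wins $\mathbb G(\mathcal A,i,q)$ forces $U_q$ in $\mathcal A$. A positional ∀-strategy that wins it forces $D\setminus U_q$.*

*Proof.* Take a play of $\mathcal A$ consistent with the strategy. If it reaches no exit, it is a play of the closed game with the same winner.

Otherwise, let $(o,u)$ be its denotation, and continue along the part that replaces $o$. If this returns to $i$, repeat the whole path forever. The resulting play is consistent with the strategy, because the strategy is positional. It is won by ∃ exactly when $u$ passes $q(o)$. ∎

In particular, if $W$ is positionally determined, then ∃ can force $U_q$ iff she wins $\mathbb G(\mathcal A,i,q)$.

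**Lemma 11 (totality).** *If $W$ is positionally determined, then $\preceq$ is total on $C^+$.*

*Proof.* Suppose that $u$ passes a test $\kappa$ and fails $\kappa'$, while $v$ passes $\kappa'$ and fails $\kappa$. The two tests are distinct, and neither is constant.

Assume first that neither test is the empty word. Let ∀ choose, at a node $i$, between two paths labelled $u$ and $v$ to a node $z$. At $z$, let ∃ choose between $\kappa$ and $\kappa'$. A finite test is realised by a path back to $i$, and an infinite test by a lasso. Each player has two positional strategies. Among the four pairs, ∃ wins exactly $(u,\kappa)$ and $(v,\kappa')$. So neither player wins positionally from $i$, a contradiction.

By symmetry, it remains to treat the case where $\kappa$ is empty. Then $u^\omega\in W$ and $v^\omega\notin W$. Put $\beta=(\kappa')^\omega$ if $\kappa'$ is finite, and $\beta=\kappa'$ otherwise.

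Consider a node of ∃ that offers a cycle labelled $v$ and a cycle or lasso labelled $\kappa'$. She has a winning play because $v$ passes $\kappa'$, so she wins positionally. Since $v^\omega\notin W$, this gives $\beta\in W$. Now give the node to ∀ and replace $v$ by $u$. He has a winning play because $u$ fails $\kappa'$, so he wins positionally. Since $u^\omega\in W$, this gives $\beta\notin W$, a contradiction. ∎

The next lemma takes the place of the duals of priorities. It realises an upset by a query on any given finite part of the domain.

**Lemma 12 (finite separation).** *Let $W$ be positionally determined, let $U$ be an upset other than $\emptyset$ and $D$, and let $Z\subseteq D$ be finite. Then $U_q\cap Z=U\cap Z$ for some query $q$.*

*Proof.* Both $U$ and every $U_q$ contain $\top$ and omit $\bot$. For an exit $o$, put
$$L=\{u\mid(o,u)\in Z\setminus U\},\qquad H=\{v\mid(o,v)\in Z\cap U\}.$$
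If $L$ is empty, take $q(o)=\top$. Otherwise, if $H$ is empty, take $q(o)=\bot$.

In the remaining case, Lemma 11 gives a greatest $u\in L$ and a least $v\in H$. Since $U$ is an upset, $v\not\preceq u$. Let $q(o)$ be a test that $v$ passes and $u$ fails. Every word in $H$ passes it, and every word in $L$ fails it. ∎

*Proof of Thm. 9.* (a)⇒(b). The cases $U=\emptyset$ and $U=D$ are trivial. Suppose that (b) fails for another upset $U$. Then each positional ∃-strategy $\tau$ admits a play with denotation $d_\tau\notin U$, and each positional ∀-strategy $\pi$ admits a play with denotation $e_\pi\in U$.

These denotations form a finite set. By Lemma 12, there is a query $q$ with $d_\tau\notin U_q$ and $e_\pi\in U_q$ for all $\tau$ and $\pi$. By Lemma 10, neither player wins $\mathbb G(\mathcal A,i,q)$ positionally. This contradicts Lemma 3.

(b)⇒(c). Let $\sigma$ be any ∃-strategy and let $U={\uparrow}\mathrm{Out}_{\rm p}(\sigma)$. No positional ∀-strategy forces $D\setminus U$, as its play against $\sigma$ shows. So some positional $\tau$ forces $U$, and
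$${\uparrow}\mathrm{Out}_{\rm p}(\tau)\subseteq{\uparrow}\mathrm{Out}(\tau)\subseteq{\uparrow}\mathrm{Out}_{\rm p}(\sigma)\subseteq{\uparrow}\mathrm{Out}(\sigma).\tag{1}$$

Consider the family of all guarantees and the finite family of the sets ${\uparrow}\mathrm{Out}_{\rm p}(\tau)$ with $\tau$ positional. By (1), each member of either family contains a member of the other. Hence the two families have the same minimal members, which is (c).

Since the second family is finite, the front is finite and every guarantee contains one of its members. If ${\uparrow}\mathrm{Out}(\sigma)$ is on the front, all inclusions in (1) are equalities. This proves the additional assertions.

The implication (c)⇒(a) is proved in Appendix A. ∎

**Remark 13 (limits).** Positionality for ∃ alone does not give even her half of the theorem. Over $\{a,b,c\}$, take the objective "finitely many $a$ or finitely many $b$". This is a Rabin objective, so ∃ needs no memory in closed games [14]. Let ∀ choose an $a$-edge or a $b$-edge into a node of ∃, which has $c$-edges to exits $o_1$ and $o_2$. The tests $a$ and $b$ show that $ac$ and $bc$ are incomparable. Thus ∃ can force ${\uparrow}\{(o_1,ac),(o_2,bc)\}$, but not positionally.

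Nor can one positional strategy be Pareto-optimal at all entrances, even for parity. Give all edges priority 0. Let a node $z$ of ∃ have edges to $o_1$ and $o_2$. For $k=1,2$, let an entrance $i_k$ of ∀ have edges to $z$ and $o_k$. Optimality at $i_k$ requires the move from $z$ to $o_k$.

## 5 Solving String Diagrams

### 5.1 Compositionality and Full Abstraction

Let $W$ be positionally determined. A context may produce a prefix $x$ before entering a component. We therefore consider the front for each residual $x^{-1}W$, with the domain order of that residual. For a prefix-independent objective there is only one residual.

For games with the same entrances and exits, write $\mathcal A\sqsubseteq\mathcal B$ if, for all $x\in C^*$ and $i\in I$, every member of $\mathcal S_{x^{-1}W}(\mathcal A,i)$ contains a member of $\mathcal S_{x^{-1}W}(\mathcal B,i)$. By Thm. 9, this says that every upset that ∃ can force in $\mathcal A$, for any residual and entrance, she can also force in $\mathcal B$. The relation holds in both directions iff all the fronts agree.

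**Theorem 14 (full abstraction).** *Let $W$ be positionally determined. Then $\mathcal A\sqsubseteq\mathcal B$ iff, for every closed context $\mathcal K$, each entrance won by ∃ in $\mathcal K[\mathcal A]$ is won by ∃ in $\mathcal K[\mathcal B]$. Consequently, all contexts preserve $\sqsubseteq$.*

*Proof.* Suppose $\mathcal A\sqsubseteq\mathcal B$, and assume first that $I=\{i\}$. If the conclusion fails at an entrance $v$, take a positional ∃-strategy $\tau$ winning $\mathcal K[\mathcal A]$ from $v$ and a positional ∀-strategy $\pi$ winning $\mathcal K[\mathcal B]$ from $v$. Together they select one edge at each node of $\mathcal K$ that is not a dead end. A walk along selected edges reaches $i$, stops at a dead end, or follows a lasso inside $\mathcal K$.

The walk from $v$ reaches $i$, since otherwise both players would win it. Let $x$ be its label. The walk from $\rho(o)$ defines a test $q(o)$: its label if it reaches $i$ or is infinite, and the constant recording its winner otherwise.

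Now consider $\mathbb G(\mathcal A,i,q)$ with objective $x^{-1}W$. In a play consistent with $\tau$, replace the added parts by the corresponding walks and prepend the walk from $v$. This gives a play of $\mathcal K[\mathcal A]$ consistent with $\tau$ and with the same winner. Hence $\tau$ wins $\mathbb G(\mathcal A,i,q)$. Likewise, $\pi$ wins $\mathbb G(\mathcal B,i,q)$. By Lemma 10, ∃ can force $U_q$ in $\mathcal A$ but not in $\mathcal B$, a contradiction.

For general $I$, replace $\mathcal A$ by one copy $\mathcal A_i$ for each $i\in I$, having $i$ as its only entrance. Let all references of the context to $i$ point to that copy, and wire the exits of every copy by $\rho$. Collapsing the copies preserves owners and colours and is bijective on the outgoing edges of each node. So the winners are unchanged. Do the same for $\mathcal B$. Then replace the $\mathcal A_i$ by the $\mathcal B_i$ one at a time, using the single-entrance case.

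Conversely, suppose that for some $x^{-1}W$ and $i$, Player ∃ can force an upset $U$ in $\mathcal A$ but not in $\mathcal B$. Then $U\ne\emptyset,D$. Each positional ∀-strategy in $\mathcal A$ admits a denotation in $U$, and each positional ∃-strategy in $\mathcal B$ admits a denotation outside $U$. Choose one for each strategy and apply Lemma 12 to obtain a query $q$. By Lemmas 10 and 3, ∃ wins $\mathbb G(\mathcal A,i,q)$ and loses $\mathbb G(\mathcal B,i,q)$ for $x^{-1}W$. Prepending a path labelled $x$ gives a distinguishing closed context.

The last assertion follows because contexts compose. ∎

### 5.2 Approximating Mean-Payoff Diagrams

From now on, $W$ is the mean-payoff objective. For $t\in(\mathbb Q\cup\{\infty\})^O$, put
$$U_t=\{\top\}\cup\{(o,u)\mid\operatorname{sum}(u)\ge t_o\}.$$
Let $\mathrm{Ach}(\mathcal A,i)$ be the set of *achievable* vectors, that is, those $t$ for which ∃ can force $U_t$ from $i$. This set is downward closed.

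**Lemma 15.**

1. *Whether $t$ is achievable is decided by solving one loop construction.*
2. *Every achievable vector is below an achievable vector whose finite entries are weights of simple paths from $i$.*
3. *$\mathcal A\sqsubseteq\mathcal B$ iff $\mathrm{Ach}(\mathcal A,i)\subseteq\mathrm{Ach}(\mathcal B,i)$ for all $i$.*

*Proof.* We have $U_t=U_q$, where $q(o)$ is the one-letter word $-t_o$, or $\bot$ if $t_o=\infty$. Lemma 10 gives (1).

A play of two positional strategies that reaches an exit is a simple path. By Thm. 9, each member of the front other than $D$ is therefore some $U_t$ whose finite entries are weights of simple paths. Since ∃ can force exactly the upsets that contain a member of the front, (2) and (3) follow. ∎

Given a family $F=(F_i)_{i\in I}$ of finite sets of vectors, define the *shortcut game* $\mathcal C(F)$ as follows. At the entrance $i$, Player ∃ picks some $t\in F_i$ along an edge of weight 0. Player ∀ then picks an exit $o$ with $t_o<\infty$ along an edge of weight $t_o$. A player with nothing to pick is at a dead end. The set $\mathrm{Ach}(\mathcal C(F),i)$ is the downward closure of $F_i$.

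Relative error on path weights is not stable under composition, because sums can cancel. We measure the error on individual edges instead. For rational $0<\theta\le1$, let
$$\varphi_\theta(w)=\min(\theta w,\,w/\theta),\qquad\varphi_\theta(\infty)=\infty .$$
This is an increasing bijection. It is monotone in $\theta$, commutes with positive scaling, and satisfies
$$\varphi_\theta(w)\le w,\qquad\varphi_\eta\circ\varphi_\theta=\varphi_{\eta\theta},\qquad\varphi_\theta(w+w')\ge\varphi_\theta(w)+\varphi_\theta(w').\tag{2}$$
Let $\mathcal A^\theta$ be $\mathcal A$ with $\varphi_\theta$ applied to every weight.

For running times we use the following result [16; 7, Thm. 1]: the values of a closed mean-payoff game with binary integer weights and no dead ends can be computed in deterministic polynomial time. Dead ends are removed as in Lemma 3, and among parallel edges one keeps the best for their owner.

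**Theorem 16 (approximate fronts).** *Let a shared diagram with integer weights, size $s$ and width $N$ denote $\mathcal X$, and let $0<\varepsilon<1$. One can compute a family $F$ such that*
$$\mathcal X^{1-\varepsilon}\sqsubseteq\mathcal C(F)\sqsubseteq\mathcal X$$
*using $(s/\varepsilon)^{O(N)}$ steps and calls to a solver for closed mean-payoff games of size $(s/\varepsilon)^{O(N)}$. With the solver of [16, 7], the total time is $(s/\varepsilon)^{O(N)}$.*

*Proof.* Let $b$ be the least integer with $2^{1-b}\le\varepsilon/h$. Put $\eta=1-2^{1-b}$ and $R_j=2^{s+j\lceil\log_2(2s)\rceil}$. We use the grids
$$\Gamma_j=\{m2^e\mid m\in\mathbb Z,\ e\in\mathbb N,\ |m|\le2^b,\ |m2^e|\le R_j\}\cup\{\infty\}.$$

> **Algorithm 1.** For $j=1,\dots,h$:
>
> 1. Build $\mathcal H_j=\mathcal K_j[\mathcal C(F^{j_1}),\dots,\mathcal C(F^{j_r})]$, with exit set $O_j$.
> 2. For each entrance $i$, compute $F^j_i=\Gamma_j^{O_j}\cap\mathrm{Ach}(\mathcal H_j,i)$ by Lemma 15(1).
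>
> Return $F^h$.

*Cost.* We have $|\Gamma_j|=O(2^b\log R_h)=O(s^2\log s/\varepsilon)$. There are at most $s|\Gamma_h|^N$ calls, each on a game of bit size $s^{O(1)}|\Gamma_h|^N$. This gives the stated bounds.

*Rounding.* For every integer $z$ with $|z|\le R_j$, there is $g\in\Gamma_j$ such that
$$\varphi_\eta(z)\le g\le z.\tag{3}$$
If $|z|\le2^b$, take $g=z$. Otherwise choose $e\geq 1$ with $2^{b+e-1}<|z|\le2^{b+e}$, and take $g=2^e\lfloor z/2^e\rfloor$. Then $g\in\Gamma_j$, since $2^e$ divides $R_j$. Moreover, $g\ge z-2^{1-b}|z|\ge\varphi_\eta(z)$.

Every edge of $\mathcal H_j$ has absolute weight at most $R_{j-1}$. A simple path from an entrance has at most $2s$ edges, because each ∀-node of a shortcut is reached only from its own entrance. The weight of such a path is thus an integer of absolute value at most $R_j$.

*Correctness.* We prove by induction that
$$\mathcal X_j^{\eta^j}\sqsubseteq\mathcal C(F^j)\sqsubseteq\mathcal X_j.\tag{4}$$
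Put $\theta=\eta^{j-1}$. By Lemma 15(3), lowering weights moves a game down in $\sqsubseteq$. Together with the induction hypothesis and Thm. 14, applied to one argument at a time, this gives
$$\mathcal X_j^\theta\sqsubseteq\mathcal H_j\sqsubseteq\mathcal X_j .$$
By construction $\mathcal C(F^j)\sqsubseteq\mathcal H_j$, which proves the right half of (4).

For the left half, let a strategy achieve $t$ from $i$ in $\mathcal X_j^{\eta\theta}$. Use the same strategy in $\mathcal X_j^\theta$. It still wins every play that reaches no exit, since no weight has decreased. If a play reaches $o$ with weights $w_1,\dots,w_n$ in $\mathcal X_j^\theta$, then (2) gives
$$\varphi_\eta\Big(\sum_kw_k\Big)\ge\sum_k\varphi_\eta(w_k)\ge t_o .$$
Hence $\varphi_\eta^{-1}(t)$, taken entrywise, is achievable in $\mathcal X_j^\theta$, and therefore in $\mathcal H_j$.

By Lemma 15(2), some vector $z\ge\varphi_\eta^{-1}(t)$ is achievable in $\mathcal H_j$ and has finite entries that are integers of absolute value at most $R_j$. Round these entries by (3). The resulting vector $g$ lies in $F^j_i$ because $g\le z$. It also satisfies $g\ge\varphi_\eta(z)\ge t$. This proves (4).

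Finally, $\eta^h\ge1-h2^{1-b}\ge1-\varepsilon$. ∎

In a closed game without dead ends, the *value* $\nu$ of a node is the largest mean payoff that ∃ can guarantee from it. It is the mean weight of a simple cycle [8].

**Corollary 17 (approximate values).** *Let a shared diagram of size $s$ and width $N$, with non-negative integer weights, denote a closed game without dead ends. Given an entrance of value $\nu$ and $0<\varepsilon<1$, one can compute a number in $[(1-\varepsilon)\nu,\nu]$ in time $(s/\varepsilon)^{O(N)}$, using the solver of [16, 7].*

*Proof.* By induction, $\mathcal X_j$ has at most $s^j$ nodes. So $\nu=0$ or $s^{-s}\le\nu\le2^s$. We may assume that $1/\varepsilon$ is an integer. Put $\theta=1-\varepsilon/3$. Consider the thresholds $\lambda=2^s\theta^k$ for $k=0,1,\dots$, down to the first that is at most $\theta^2s^{-s}$. Their number and bit lengths are polynomial in $s/\varepsilon$.

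For each $\lambda$, subtract $\lambda$ from all weights, clear denominators, and apply Thm. 16 with error $\varepsilon/3$. Accept $\lambda$ if ∃ wins the resulting shortcut game from the given entrance.

If $\lambda$ is accepted, then $\lambda\le\nu$. Conversely, (2) gives $\varphi_\theta(w-\lambda)\ge\theta w-\lambda/\theta$ for $w\geq0$, so every threshold $\lambda\le\theta^2\nu$ is accepted.

Return the largest accepted threshold, or 0 if there is none. If $\nu>0$, some threshold lies in $(\theta^3\nu,\theta^2\nu]$. Since $\theta^3\ge1-\varepsilon$, the answer is as claimed. ∎

The next result shows why we approximate and why the width appears in the exponent. Its proof is in Appendix B.

**Proposition 18 (lower bounds).** *Consider shared diagrams that denote closed games without dead ends.*

1. *Comparing the mean-payoff value with a given integer is PSPACE-hard for width 2 and non-negative weights.*
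2. *Under the Exponential Time Hypothesis, there is no computable $f$ for which the task of Cor. 17 can be solved in time $f(N)s^{o(N)}$, even for $\varepsilon=1/2$ and weights in $\{0,1\}$. The same bound holds for deciding the winner under the parity objective, with priorities at most $s$.*

## 6 Conclusion

On finite graphs, Pareto fronts are positionally determined for exactly those objectives whose closed games are positionally determined for both players. For these objectives, the fronts of the residuals record precisely what contexts can observe. For mean payoff, this yields a compositional approximation scheme whose exponent is linear in the number of exits. That dependence is optimal up to a constant factor under the Exponential Time Hypothesis.

Our algorithm is specific to mean payoff. Energy and discounted objectives have infinitely many residuals, and we leave open how to approximate all their fronts together. Another question is how much memory is needed to attain the fronts of objectives that are positional for ∃ only.

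## A Proof of (c)⇒(a) in Thm. 9

The argument adapts the edge induction of [12]. In a closed game, (c) says that ∃ wins from $i$ iff she has a positional strategy that beats every positional ∀-strategy. This has two consequences.

- **(A)** If all nodes belong to ∀, and ∃ wins every play from $i$ induced by a positional strategy, then she wins every play from $i$.
- **(E)** If ∃ wins from $i$, then she wins positionally. To see this, restrict her edges to the strategy supplied by (c), give all nodes to ∀, and apply (A).

Let $G$ be a closed game without dead ends, and let $i$ be a node. We show by induction on the number of edges that one player wins positionally from $i$.

If ∀ has no choices, his only strategy is positional. Either it wins, or ∃ has a winning play and (E) applies.

Otherwise, let $z$ be a node of ∀ with outgoing edges $e_1,\dots,e_d$, where $d\ge2$. Let $G_k$ retain only $e_k$ at $z$. A positional winning strategy of ∀ in some $G_k$ also wins $G$. By induction, we may therefore assume that ∃ wins each $G_k$ from $i$ by a positional strategy $\tau_k$. By (E), it suffices to show that she wins $G$.

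Let $H_k$ be $G_k$ with her edges restricted to $\tau_k$. Let $P_k$ be a copy of $H_k$ with the edge out of $z$ deleted. Let $X_k$ be the set of labels of paths from $i$ to $z$ in $P_k$, and let $Y_k$ be the set of labels of plays from $z$ in $H_k$. Define
$$J_k=\{l\mid X_kY_l\subseteq W\}.$$
Since $\tau_k$ is winning, $k\in J_k$.

We claim that the sets $J_k$ form a chain. If $z=i$, each $X_k$ contains only the empty word, so the sets $J_k$ are equal. Otherwise, suppose that $l\in J_k\setminus J_{k'}$ and $l'\in J_{k'}\setminus J_k$. Build a game as follows:

- Glue $P_k$ and $P_{k'}$ at $z$.
- Add an initial node whose outgoing edges copy those of both copies of $i$.
- Give the glued node two edges, copies of $e_l$ and $e_{l'}$, leading into fresh copies of $H_l$ and $H_{l'}$.
- Give the glued node to ∃ and all other nodes to ∀.

A play that avoids the glued node has the label of a play of $H_k$ or $H_{k'}$ from $i$, so ∃ wins it. She wins the other plays by answering $P_k$ with $l$ and $P_{k'}$ with $l'$. Neither constant answer wins. This contradicts (E) and proves the claim.

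The largest set $J_k$ therefore equals $\{1,\dots,d\}$. Let ∃ follow $\tau_k$ until the first visit to $z$. Afterwards, let her follow $\tau_l$, where $e_l$ is the edge most recently taken from $z$.

Let $H$ be obtained from disjoint copies of $P_k,H_1,\dots,H_d$ by identifying all copies of $z$ and giving all nodes to ∀. Start at the copy of $i$ in $P_k$. Every play of $G$ from $i$ consistent with her strategy has the label of a play of $H$. A play of $H$ induced by a positional strategy either avoids $z$, or always leaves $z$ by the same edge $e_l$. In the first case it is a play of $H_k$ from $i$. In the second case its label is in $X_kY_l\subseteq W$. By (A), ∃ wins every play of $H$ from the start node. Hence she wins $G$. ∎

## B Proof of Prop. 18

**(1)** In a *subset-sum game*, the players alternately pick one number from each of a sequence of pairs of natural numbers, written in binary. Player ∃ wins if the picked numbers sum to a given target $T$. Deciding the winner is PSPACE-complete [11].

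We build components with one entrance and two exits $o_+$ and $o_-$. In the innermost component, ∀ chooses an exit along an edge of weight 0. We then add one definition for each pair, starting from the last. The player in charge of the pair picks a number $a$ by entering, at weight 0, one of two copies of the preceding component. The exits $o_\pm$ of that copy lead to the new exits $o_\pm$ with weight $\pm a$. Finally, the outermost exits $o_\pm$ return to the outermost entrance with weight $\mp T$.

A play consists of rounds of a fixed length. If the numbers picked in a round sum to $\Sigma$, the round has weight $\pm(\Sigma-T)$, and ∀ chooses the sign last. If ∃ wins the subset-sum game, she can give every round weight 0. Otherwise, ∀ can give every round weight at most $-1$. So the value is non-negative iff ∃ wins the subset-sum game. Adding a common integer to all weights and to the threshold makes the weights non-negative.

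**(2)** Under the Exponential Time Hypothesis, $k$-Clique on $n$ vertices has no $f(k)n^{o(k)}$-time algorithm [5]. Take a loopless graph on $\{1,\dots,n\}$ with at least one edge, and let $2\le k\le n$. Write $\bar a=n+1-a$.

We first build parity components $\mathcal Y_0,\dots,\mathcal Y_k$ with exits $r,p_1,m_1,\dots,p_k,m_k$. Edges have priority 0 unless stated otherwise.

- In $\mathcal Y_0$, Player ∀ picks indices $j<j'$, and ∃ picks an ordered pair $(a_j,a_{j'})$ of adjacent vertices. Then ∀ takes one of four edges. For $\ell\in\{j,j'\}$, he may go to $p_\ell$ with priority $2a_\ell-1$, or to $m_\ell$ with priority $2\bar a_\ell-1$.
- In $\mathcal Y_j$, Player ∃ picks a vertex $v_j$ by entering one of $n$ copies of $\mathcal Y_{j-1}$. The exits $p_j$ and $m_j$ of that copy lead to $r$ with priorities $2v_j$ and $2\bar v_j$, respectively. Its other exits are identified with the exits of the same name.

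Close $\mathcal Y_k$ by redirecting all exits to its entrance. The diagram has width $2k+1$ and size $n^{O(1)}$, with an exponent independent of $k$.

Each round has $k+2$ edges of priority 0 and two edges of positive priority. In a round through $p_\ell$, the largest priority is even iff $v_\ell\ge a_\ell$. In a round through $m_\ell$, it is even iff $v_\ell\le a_\ell$.

If there is a $k$-clique, ∃ picks it and answers with $a_\ell=v_\ell$. Then every round has an even maximum. If there is none, ∀ picks $j<j'$ with $v_j$ and $v_{j'}$ non-adjacent. Then $a_\ell\ne v_\ell$ for some $\ell\in\{j,j'\}$, so he can give every round an odd maximum. This proves the statement for parity.

For mean payoff, let $L$ be the least power of two with $L\ge k+6$. Replace each edge of priority $c\ge1$ by a path of $L^c$ edges, all of weight 1 if $c$ is even and of weight 0 if $c$ is odd. Give the remaining edges weight 0. Repeated doubling defines these paths with $O(n\log L)$ components having one exit each.

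Consider a round with largest priority $c$, so that $c\ge2$. The number of its edges outside the path for $c$ is at most
$$L^{c-1}+k+2\le2L^{c-1}\le L^c/3 .$$
That path therefore makes up at least three quarters of the round. Rounds have bounded length, so the value is at least $3/4$ if there is a $k$-clique and at most $1/4$ otherwise. A number in $[\nu/2,\nu]$ distinguishes the two cases. ∎
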